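\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\no{\noindent}
\def\SA{\mathcal S_A}
\def\SB{\mathcal S_B}
\def\T{\intercal}
\def\be{\mathbf e}
\def\theequation{\thesection.\arabic{equation}}
\newcommand{\sect}[2]{\bigskip\setcounter{section}{#1}\setcounter{equation}{0}\no{\bf #1. #2}\par\medskip\no}
\newcommand{\subs}[1]{\medskip\no{\bf #1}\par\medskip\no}

\begin{document}

\begin{center}
{\large\bf Doubly Robust Inference with Short Questionnaires:\\
The Optimal Length, up to Logarithms, under Bounded Interaction Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\hrule
{\small
\begin{quotation}
\no
Adjusting a non-probability sample calls for many auxiliary variables, but volunteers will answer only a limited number of questions. We determine, up to logarithmic factors, how many of $K$ bounded items each respondent must be asked when the logistic propensity model and the linear outcome model contain all interactions up to a fixed order $d\ge2$. We assume that the limiting linear predictors are bounded over all response patterns, that the model terms are not nearly collinear, that the reference sample records every item, and that both sample sizes exceed fixed powers of $K$. Sparsity and independence of the items are not assumed. With $n$ respondents, $O\{(K\log n)^{1-1/d}+\log n\}$ questions each, on two pages, suffice for root-$n$ doubly robust estimation of the population mean. In the worst case no design with $o\{(K/\log K)^{1-1/d}\}$ questions attains that rate, even if both models are correct. For $d\ge3$, every ordinary split questionnaire needs a positive fraction of all the items. The main step is a two-round unbiased estimator for an arbitrary bounded polynomial. It establishes, in adaptive form, a query bound stated by Aaronson and Ambainis whose original proof was found to be flawed.

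\vspace{0.3cm}
\no
KEY WORDS \ Adaptive design, matrix sampling, minimax lower bound, non-probability sample, propensity score, query complexity, response burden.
\end{quotation}}
\hrule

\sect{1}{INTRODUCTION}
Opt-in panels provide survey responses quickly and cheaply, but the mechanism that selects their members is unknown. Chen, Li and Wu (2020) showed how to correct for this mechanism with a reference probability sample that shares auxiliary variables with the panel. Their estimator of the population mean is consistent if either a propensity score model or an outcome regression model is correct. Both routes require that selection be ignorable given the shared variables.

That paper also brings out a conflict. Its introduction names long questionnaires and response burden among the reasons for the decline of traditional surveys. Its closing section advises collecting the variables that predict participation or the response, and in its application several estimates move substantially when a few variables are added. A large reference survey may contain hundreds of candidate items, and their interactions may also matter (Ben-Michael, Feller and Hartman, 2024). A short web survey cannot put all of these items to everyone.

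We ask how long the questionnaire must be if the analysis is to adjust for all $K$ items. Suppose that both working models contain every interaction of order at most $d\ge2$. Our main assumption is that their limiting linear predictors are bounded over all possible response patterns. This is a uniform version of the usual requirements that weights not be extreme and that fitted values stay in range. We also need a nondegenerate second moment matrix, a reference design with bounded design effect, and sample sizes exceeding fixed powers of $K$. Under these conditions we prove the following.

\begin{itemize}
\item[(i)] With $n$ respondents, $O\{(K\log n)^{1-1/d}+\log n\}$ questions per respondent suffice for root-$n$ doubly robust estimation. The questionnaire has two pages, and the second is chosen from the answers to the first. If the length is multiplied by a slowly growing factor, the estimator has the first order expansion that Chen, Li and Wu obtained with the complete questionnaire.
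\item[(ii)] In the worst case, any design needs order $(K/\log K)^{1-1/d}$ questions to attain this rate, however adaptive it is. This is true even if both models are correct and the propensity scores are known.
\item[(iii)] One page is enough in (i) when $d=2$. When $d\ge3$, one-page designs need order $K$ questions in the worst case.
\end{itemize}

\no
Thus, ignoring logarithms, all pairwise interactions can be handled with $K^{1/2}$ questions and all three-way interactions with $K^{2/3}$. In the second case the saving depends entirely on branching within the interview.

Section 2 gives the setting and reviews earlier work, including a closely related problem in query complexity. Section 3 presents the design and the estimator. Section 4 treats variance estimation, Section 5 gives the lower bounds, and Section 6 discusses limitations. The regularity conditions and all proofs are in the Appendix.

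\sect{2}{WORKING MODELS AND QUESTIONNAIRE DESIGNS}
We use the two-sample setting of Chen, Li and Wu (2020). The difference is that the auxiliary variables of a respondent are revealed only when they are asked for.

\subs{2.1 \ Basic Setting}
Unit $i=1,\dots,N$ has a response $y_i$ and items $x_i\in[-1,1]^K$, with binary items coded as $\pm1$. The target is $\mu_y=N^{-1}\sum_{i=1}^Ny_i$. Let $R_i$ indicate membership in the non-probability sample $\SA$, let $n$ be its size, and put $f=n/N$. The reference sample $\SB$ has nominal size $n_B$ and inclusion probabilities $\pi_i^B$. It records all of $x_i$ but not $y_i$.

Let $z=z(x)$ be the vector of products $x_T=\prod_{j\in T}x_j$ over all sets $T$ of at most $d$ items, including $x_\emptyset=1$. Its dimension is $p=O(K^d)$. Write $z_i=z(x_i)$ and $\bar z_B=N^{-1}\sum_{i\in\SB}z_i/\pi_i^B$. The working outcome model is $E(y\mid x)=\beta^\T z$. The working propensity model is logistic in $z$. After changing the sign and the intercept, it can be written as $f/\{f+\exp(\theta^\T z)\}$. The doubly robust estimator at $(\theta,\beta)$ is
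\begin{equation}
\Psi(\theta,\beta)=\frac1n\sum_{i\in\SA}\big\{f+\exp(\theta^\T z_i)\big\}\big(y_i-\beta^\T z_i\big)+\beta^\T\bar z_B\,.
\label{psi}
\end{equation}
In Section 4.2 of their paper, Chen, Li and Wu fit the two models by estimating equations adapted from Kim and Haziza (2014). In our notation these equations are $\nabla\Psi(\theta,\beta)=0$. Errors in the fitted coefficients therefore have only a second order effect. This will allow us to fit the models from very incomplete interviews.

For a fixed constant $M\ge1$, let
\[
\Theta=\big\{\theta\in\mathbb R^p:\ |\theta^\T z(x)|\le M\ \mbox{ for all }x\in[-1,1]^K\big\}\,.
\]
This set is closed and convex. For $d\ge2$ its members need not be close to sparse: the proof of Theorem 4 uses one whose coefficients have $\ell_1$ norm of order $K^{(d-1)/2}$. Throughout, $C$ denotes a constant depending only on $d$ and $M$, and $C_d,c_d$ denote positive constants depending only on $d$.

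\subs{2.2 \ Split Questionnaires and Query Algorithms}
A {\em design of length $\ell$} obtains $y_i$ and at most $\ell$ components of $x_i$ from each $i\in\SA$. The limit applies to every respondent, not merely on average. Each choice of a question may depend on the reference data, on all answers collected so far and on external randomization. The design has {\em $r$ pages} if each respondent's items are asked in at most $r$ batches, each chosen before any of its answers is seen.

The split questionnaires of Raghunathan and Grizzle (1995) and Chipperfield and Steel (2009) are one-page designs. Gonzalez and Eltinge (2008) considered assigning later items on the basis of earlier answers. Cesa-Bianchi, Shalev-Shwartz and Shamir (2011) and Hazan and Koren (2012) fitted linear predictors by stochastic gradient descent from a few randomly chosen attributes per observation. We use their approach to model fitting, and the familiar device of estimating a power series from independent unbiased copies. Their method of sampling terms in proportion to their coefficients handles $d=1$. Applied to interactions, it gives a variance bound of order $K^{d-1}/\ell$, and hence no saving when $d\ge2$.

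The closest mathematical work is in query complexity. Aaronson and Ambainis (2018) stated that a bounded block-multilinear polynomial of degree $d$ can be approximated from $O(K^{1-1/d})$ nonadaptive queries. Aaronson et al.\ (2021) identified a flaw in the argument and recovered the bound for one-query quantum algorithms, which is the quadratic case. Bravyi et al.\ (2021) proved the query bound for acceptance probabilities of quantum algorithms, using their representation as products of unitary matrices. A general bounded regression function comes with no such representation. We know of no earlier proof that covers all bounded polynomials of degree $d\ge3$. Theorem 1 gives one, with two rounds of queries for every $d$. Query lower bounds with exponent $1-1/d$ are due to Aaronson and Ambainis (2018) for $d=2$, and to Bansal and Sinha (2021) and Sherstov, Storozhenko and Wu (2023) in general. Theorem 4(i) is a statistical counterpart of those results, and we prove it directly.

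\sect{3}{INFERENCE WITH TWO-PAGE QUESTIONNAIRES}
We first estimate the linear predictor of a single respondent. We then use that estimator to fit the working models and to estimate $\mu_y$.

\subs{3.1 \ Estimation of a Linear Predictor}
Let $g\ne0$ be a known polynomial of degree at most $d$. Adjoin the coordinate $x_0=1$, and let $F$ be the symmetric $d$-linear form on $\mathbb R^{K+1}$ with $F(x,\dots,x)=g(x)$. For $j=0,\dots,K$ and $r=1,\dots,d$, define
\begin{equation}
a_{j,r}=\big\|F(\be_j,\underbrace{\cdot\,,\dots,\cdot}_{r-1},\underbrace{x,\dots,x}_{d-r})\big\|\,.
\label{a}
\end{equation}
Here $\be_j$ is the $j$th unit vector, and the norm is the Euclidean norm of the coefficient array in the free arguments. The quantity $a_{j,r}$ measures the importance of item $j$ at order $r$ for this respondent. Only $a_{j,d}$ is known before the interview. Put
\[
\rho_j=\frac12\Big(\frac1{K+1}+\frac{a_{j,d}}{\sum_la_{l,d}}\Big)\,.
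\]
A {\em sketch} of size $k$ is obtained by drawing $I_1,\dots,I_k$ independently from $\rho$, asking these items, and forming $\xi=k^{-1}\sum_{l=1}^kx_{I_l}\be_{I_l}/\rho_{I_l}$. It satisfies $E\xi=x$.

\begin{itemize}
\item[] {\bf Page 1.} Ask the items needed for $d(d+1)/2$ independent sketches. For each $r=1,\dots,d-1$, compute $\hat a_{j,r}$ by replacing the $d-r$ copies of $x$ in (\ref{a}) by $d-r$ sketches. Use different sketches for different $r$. This leaves $d$ sketches unused.
\item[] {\bf Page 2.} Set $H_d=\emptyset$. For $r=d-1,\dots,1$, form $H_r$ by adding to $H_{r+1}$ the $k$ indices outside it with the largest $\hat a_{j,r}$, or all of them if fewer remain. Ask the items in $H_1$.
\end{itemize}

\no
In each unused sketch, replace the coordinates in $H_1$ by their true values. Call the results $\tilde x_1,\dots,\tilde x_d$, and set $\hat g=F(\tilde x_1,\dots,\tilde x_d)$. If $k>K$ we simply ask all items, and if $g=0$ we set $\hat g=0$.

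\medskip\no
{\bf Theorem 1.} {\em Let $g$ be a polynomial of degree at most $d$ with $|g|\le1$ on $[-1,1]^K$, and let $k\ge1$ be an integer. The two-page procedure asks at most $d^2k$ items, and for every $x\in[-1,1]^K$,
\[
E(\hat g)=g(x)\,,\qquad Var(\hat g)\le C_d\,K^{d-1}/k^d\,.
\]
For $d\le2$ the same conclusions can be obtained with one page.}

\medskip

The proof rests on two facts. Boundedness of $g$ implies that only a few items are important for any one respondent, although which ones may depend on $x$. Also, the error in estimating importance at order $r$ is controlled by importance at the higher orders. One can therefore work downward from the known order $d$, using only the answers on the first page.

\subs{3.2 \ Estimation of Weights and Model Parameters}
Choose $\varepsilon\in(0,1]$, which controls the variance added by the design. Put
\[
J=\lceil\log n\rceil\,,\qquad k=\big\lceil\{K^{d-1}/(\varepsilon J)\}^{1/d}\big\rceil\,.
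\]
An {\em interview at} $(\theta,\beta)\in\Theta^2$ records $y$ and produces three quantities, which are independent given $x$. First, run the procedure of Section 3.1 independently $J$ times for $\theta^\T z$, obtaining $\hat g_1,\dots,\hat g_J$, and estimate $\exp(\theta^\T z)$ by
\[
\hat h=\sum_{S\subset\{1,\dots,J\}}\frac{(J-|S|)!}{J!}\prod_{l\in S}\hat g_l\,.
\]
Second, let $\hat m$ be the average of $J$ independent runs for $\beta^\T z$. Third, draw one of the $p$ model terms $T$ uniformly, ask its items, and set $\hat z=p\,x_T\be_T$. All runs share the same two pages, or the same single page if $d\le2$. The length is at most
\begin{equation}
2d^2kJ+d\ \le\ C_d\big\{\varepsilon^{-1/d}(K\log n)^{1-1/d}+\log n\big\}\,.
\label{length}
\end{equation}

The respondents are interviewed in a uniformly random order. The first $2n_0$ of them, where $n_0=\lceil\varepsilon n/8\rceil$, are used to fit the models. Let $\lambda\in(0,1]$ be a lower bound for the eigenvalues of $G=n^{-1}\sum_{i\in\SA}z_iz_i^\T$. Let $\Pi$ be the Euclidean projection onto $\Theta$, and set $\gamma_t=2e^M/\{\lambda(t+1)\}$.

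Start with $\theta_1=0$. For $t=1,\dots,n_0$, interview the next respondent at $(\theta_t,0)$ and update
\[
\theta_{t+1}=\Pi\big[\theta_t-\gamma_t\{(f+\hat h)\hat z-\bar z_B\}\big]\,.
\]
Let $\hat\theta=\sum_{t\le n_0}t\theta_t/\sum_{t\le n_0}t$. Then start with $\beta_1=0$. For $t=1,\dots,n_0$, interview the next respondent at $(\hat\theta,\beta_t)$ and update
\[
\beta_{t+1}=\Pi\big[\beta_t-\gamma_t\,\hat h\,(\hat m-y)\hat z\big]\,.
\]
Let $\hat\beta=\sum_{t\le n_0}t\beta_t/\sum_{t\le n_0}t$. The limit (\ref{length}) applies to these respondents too.

\subs{3.3 \ Doubly Robust Estimator}
Let $\mathcal S_1$ be the set of the remaining $n_1=n-2n_0$ respondents. They are interviewed independently at $(\hat\theta,\hat\beta)$, and the proposed estimator is
\[
\hat\mu=\frac1{n_1}\sum_{i\in\mathcal S_1}(f+\hat h_i)(y_i-\hat m_i)+\hat\beta^\T\bar z_B\,.
\]
The next result is design-based. It holds both samples fixed and does not assume that either model is correct.

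\medskip\no
{\bf Theorem 2.} {\em Suppose that $n\ge8$, $|y_i|\le M$ and $G\succeq\lambda I$. Let $(\theta^\circ,\beta^\circ)$ be any point of $\Theta^2$ with $\delta=\|\nabla\Psi(\theta^\circ,\beta^\circ)\|\le1$. Then, under the randomization of the questionnaire design,
\[
E\big|\hat\mu-\Psi(\theta^\circ,\beta^\circ)\big|\le C\Big\{\Big(\frac\varepsilon n\Big)^{1/2}+\frac{\delta^2}\lambda+\frac{p^2\log n}{\lambda\varepsilon n}\Big\}\,.
\]}

If the Kim--Haziza equations for the complete data have a solution in $\Theta^2$, we may take $\delta=0$. The theorem then compares $\hat\mu$ with the estimate that the complete questionnaire would have given.

For inference about $\mu_y$ we use the superpopulation conditions of Section A.1. There $\nu=E(n)$, and $\pi_i^*$ and $m_i^*$ are the limiting fitted propensity score and fitted mean of unit $i$.

\medskip\no
{\bf Theorem 3.} {\em Under Conditions {\bf C1}--{\bf C5},
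\begin{align}
\hat\mu-\mu_y={}&\frac1N\sum_{i=1}^N\Big(\frac{R_i}{\pi_i^*}-1\Big)(y_i-m_i^*)+\frac1N\Big(\sum_{i\in\SB}\frac{m_i^*}{\pi_i^B}-\sum_{i=1}^Nm_i^*\Big)\nonumber\\
&+O_p\{(\varepsilon/\nu)^{1/2}\}+o_p(\nu^{-1/2}+n_B^{-1/2})\,.
\label{exp}
\end{align}
If either working model is correct, the two leading terms have mean zero and $\hat\mu-\mu_y=O_p(\nu^{-1/2}+n_B^{-1/2})$. These orders contain no factor depending on $K$.}

\medskip

The choice $\varepsilon=1$ gives the length stated in the Introduction. If $\varepsilon\to0$, then (\ref{exp}) becomes the expansion in Section 4.2 of Chen, Li and Wu (2020). Shortening the questionnaire then costs nothing to first order.

\sect{4}{VARIANCE ESTIMATION}
The two leading terms in (\ref{exp}) are uncorrelated, because the second has mean zero given all $(x_i,y_i,R_i)$. The second is the error of a Horvitz--Thompson estimator in the reference sample, where the fitted values $\hat\beta^\T z_i$ can be computed in full. Only the variance $V_1$ of the first term has to be estimated from incomplete interviews. Define
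\[
v_1=\frac1{nn_1}\sum_{i\in\mathcal S_1}\hat h_i(f+\hat h_i)(y_i-\hat m_i)^2\,.
\]
This requires no further questions.

\medskip\no
{\bf Proposition 1.} {\em Assume {\bf C1}--{\bf C5} and $\varepsilon\to0$. Then $\max_{i\le N}|\hat\beta^\T z_i-m_i^*|=o_p(1)$. Moreover, $v_1=V_1+o_p(\nu^{-1})$ if (a) the propensity model is correct, or (b) the outcome model is correct and either $Var(y\mid x)$ is constant or $\nu/N\to0$.}

\sect{5}{LOWER BOUNDS ON QUESTIONNAIRE LENGTH}
We now show that the exponent $1-1/d$ cannot be reduced, and that the second page cannot be dropped when $d\ge3$. The bounds concern large populations, in which the two samples are unlikely to overlap. In a small population one might recover a respondent's items by linking to the reference file.

\medskip\no
{\bf Theorem 4.} {\em Let $K\ge\max(d,3)$, $1\le\ell\le K$ and $\nu\ge K^{d+1}$. Let $\SB$ be a simple random sample of size $n_B$, and let $N$ be sufficiently large given these quantities. In each case below there are two superpopulations that satisfy {\bf C1}--{\bf C4} with $M=4$ and $\lambda=1/4$, share the same law of $(x,R)$, and make both working models correct, for which the stated conclusion holds.

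(i) For every design of length $\ell$ and every estimator $\tilde\mu$, under at least one of the two,
\[
P\Big[\,|\tilde\mu-\mu_y|^2\ge\frac{c_d}\nu\,\frac{(K/\log K)^{d-1}}{\ell^{\,d}}\Big]\ge\frac13\,.
\]

(ii) If $d\ge3$, then for every one-page design of length $\ell$ and every estimator $\tilde\mu$, under at least one of the two,
\[
P\Big[\,|\tilde\mu-\mu_y|^2\ge\frac{c_d}\nu\,\frac K\ell\Big]\ge\frac13\,.
\]}

To compare with Theorem 3, let $d\ge2$, $n_B\ge\nu$ and $K^{4d+1}\le\nu\le K^b$ for a fixed $b$. The shortest length that permits root-$\nu$ estimation throughout the class then lies between constant multiples of
\[
(K/\log K)^{1-1/d}\qquad\mbox{and}\qquad(K\log K)^{1-1/d}\,.
\]
Part (i) allows any number of pages, as well as recontacts. Part (ii) allows each form to depend on the respondent's $y$ and on all earlier interviews. Learning from other respondents therefore cannot replace branching within an interview.

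\sect{6}{ADDITIONAL REMARKS}
By Chebyshev's inequality, Theorem 1 approximates any polynomial of degree $d$ that is bounded by one to within $\alpha\le1$, with probability $2/3$, from $C_dK^{1-1/d}\alpha^{-2/d}$ queries in two rounds. This is the query bound discussed in Section 2.2. It needs none of the statistical assumptions.

The statistical results have several limitations. Boundedness is required over the whole cube, including response patterns that do not occur, and it is required of the limit of a misspecified model as well as of a correct one. The sample sizes in {\bf C5} are large. They are needed only for fitting the models. If coefficients in $\Theta^2$ are supplied in advance and everyone is interviewed at them, (\ref{moments}) below shows that (\ref{psi}) is reproduced with mean squared error at most $C(\varepsilon/n+n^{-2})$, for every $K$ and every $n\ge2$. For fixed $d$ an interview can be generated in polynomial time, but we make no such claim for the projection $\Pi$. We have not optimized constants or studied finite sample performance, and the logarithmic gap in Section 5 remains open.

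\bigskip
\setcounter{equation}{0}
\def\theequation{A.\arabic{equation}}
\no{\bf APPENDIX}

\subs{A.1 \ Regularity Conditions}
The constants $d$, $M$ and $\lambda$ are fixed. Everything else may vary along the sequence of populations.

\begin{itemize}
\item[{\bf C1}] The triples $(x_i,y_i,R_i)$ are independent and identically distributed, with $|y|\le M$. Given $x$, the variables $R$ and $y$ are independent and $P(R=1\mid x)>0$. Write $f_0=P(R=1)$ and $\nu=Nf_0$.
\item[{\bf C2}] $E(zz^\T\mid R=1)\succeq2\lambda I$.
\item[{\bf C3}] There are $g^*=\theta^{*\T}z$ and $m^*=\beta^{*\T}z$, both bounded in absolute value by $M-1$ on $[-1,1]^K$, such that, with $\pi^*=f_0/\{f_0+\exp(g^*)\}$,
\[
E\{(R/\pi^*-1)z\}=0\,,\qquad E\{R(1/\pi^*-1)(y-m^*)z\}=0\,.
\]
\item[{\bf C4}] Given all the triples, and for any numbers $u_i\in[-1,1]$, the estimator $N^{-1}\sum_{i\in\SB}u_i/\pi_i^B$ is unbiased for $N^{-1}\sum_{i=1}^Nu_i$ and has variance at most $M/n_B$.
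\item[{\bf C5}] $\nu\to\infty$ and $n_B\to\infty$, with $\nu\ge K^{4d+1}$, $n_B\ge K^{2d+1}$ and $1/\log\nu\le\varepsilon\le1$.
\end{itemize}

\no
Condition {\bf C1} contains the ignorability, positivity and independence assumptions of Chen, Li and Wu (2020). The equations in {\bf C3} are the population form of the Kim--Haziza equations.

\subs{A.2 \ Proof of Theorem 1}
We may assume that $g\ne0$ and $k\le K$. The number of items asked is at most $\{d(d+1)/2+d-1\}k\le d^2k$. Put $\tau=(K+1)/k\ge1$.

{\em Step 1: total importance.} For each $x$ in the cube, the univariate polynomial $s\mapsto g(sx)$ is bounded by one on $[-1,1]$. Its coefficients are the homogeneous parts $g_r(x)$, so these are bounded by $C_d$. Hence $\sum_rx_0^{d-r}g_r(x)$ is bounded by $C_d$ on $[-1,1]^{K+1}$. By the polarization identity, $|F|\le C_d$ whenever all its arguments lie in that cube. After rescaling we may assume that this bound is one.

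Fix $r$, and let $\sigma_2,\dots,\sigma_r$ be independent vectors of independent random signs. Maximizing over the first argument of $F$ gives
\[
\sum_j|F(\be_j,\sigma_2,\dots,\sigma_r,x,\dots,x)|\le1\,.
\]
Khintchine's inequality states that $\|v\|\le\sqrt2\,E|v^\T\sigma|$ for a random sign vector $\sigma$. Apply it in each of the $r-1$ random arguments, each time moving the expectation outside the remaining Euclidean norm by Jensen's inequality. This gives
\begin{equation}
\sum_ja_{j,r}\le B:=2^{(d-1)/2}\,,\qquad r=1,\dots,d\,,
\label{mixed}
\end{equation}
which is the classical mixed norm inequality used by Bohnenblust and Hille (1931). The definition of $\rho$ now yields
\begin{equation}
\frac1{k\rho_j}\le2\tau\,,\qquad\sum_j\frac{a_{j,d}^2}{k\rho_j}\le\frac{2B^2}k\,.
\label{rho}
\end{equation}

{\em Step 2: sketching error.} Let $\eta=\xi-x$ be the error of a sketch, and let $L$ be a linear map into a Euclidean space. Since $\xi$ is an average of $k$ independent terms, $E\|L\eta\|^2\le\sum_j\|L\be_j\|^2/(k\rho_j)$. Applying this in one argument at a time, we get for a multilinear $L$ and independent errors
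\begin{equation}
E\|L(\eta_1,\dots,\eta_u)\|^2\le\sum_{j_1,\dots,j_u}\frac{\|L(\be_{j_1},\dots,\be_{j_u})\|^2}{(k\rho_{j_1})\cdots(k\rho_{j_u})}\,.
\label{sketch}
\end{equation}

Let $b_{j,r}$ be the norm of the difference between the arrays that define $\hat a_{j,r}$ and $a_{j,r}$. Then $|\hat a_{j,r}-a_{j,r}|\le b_{j,r}$. Write each of the $d-r$ sketches as $x+\eta$ and expand. The terms of the difference are indexed by the nonempty sets of positions that hold an error, and they are mutually orthogonal in $L^2$.

By (\ref{rho}) and (\ref{sketch}), a term with $u$ errors has second moment at most $(2\tau)^ua_{j,r+u}^2$. We use this bound when $r+u<d$. For the term with $u=d-r$, first sum (\ref{sketch}) over all $j$. Then use the symmetry of $F$, the second bound in (\ref{rho}) for $j_1$, and the first bound for $j_2,\dots,j_u$. The total is at most $2B^2(2\tau)^{d-r-1}/k$. Therefore, for any fixed set $H$,
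\begin{equation}
E\sum_{j\notin H}b_{j,r}^2\le C_d\Big\{\sum_{s=r+1}^{d-1}\tau^{s-r}\sum_{j\notin H}a_{j,s}^2+\frac{\tau^{d-r-1}}k\Big\}\,.
\label{err}
\end{equation}

{\em Step 3: the second page.} Fix $r\le d-1$. Let $H'$ be defined in the same way as $H_r$, starting from $H_{r+1}$ but ranking by the true $a_{j,r}$. By (\ref{mixed}), $a_{j,r}\le B/k$ outside $H'$, so $\sum_{j\notin H'}a_{j,r}^2\le B^2/k$. By the choice of $H_r$, we have $\sum_{j\notin H_r}\hat a_{j,r}^2\le\sum_{j\notin H'}\hat a_{j,r}^2$. Using $(v+w)^2\le2v^2+2w^2$ twice gives
\begin{equation}
\sum_{j\notin H_r}a_{j,r}^2\le\frac{4B^2}k+6\sum_{j\notin H_{r+1}}b_{j,r}^2\,.
\label{select}
\end{equation}
Let $D_r$ be the expectation of the left side. The sketches used at order $r$ are independent of $H_{r+1}$, and $H_{r+1}\supset H_s$ for $s>r$. Hence (\ref{err}) and (\ref{select}) give
\[
D_r\le C_d\Big\{\sum_{s=r+1}^{d-1}\tau^{s-r}D_s+\frac{\tau^{d-r-1}}k\Big\}\,.
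\]
By downward induction from $r=d-1$,
\begin{equation}
D_r\le C_d\,\tau^{d-r-1}/k\,,\qquad r=1,\dots,d-1\,.
\label{Dr}
\end{equation}

{\em Step 4: the estimator.} Given $H_1$, the vectors $\tilde x_l$ are independent with mean $x$. So $E(\hat g\mid H_1)=g(x)$. Their errors are sketch errors with the coordinates in $H_1$ set to zero. Expand $F(\tilde x_1,\dots,\tilde x_d)$ as in Step 2. A term with $r<d$ errors has conditional second moment at most $(2\tau)^r\sum_{j\notin H_1}a_{j,r}^2$. The term with $d$ errors has second moment at most $2B^2(2\tau)^{d-1}/k$. Since $H_1\supset H_r$, (\ref{Dr}) gives
\[
Var(\hat g)\le C_d\Big\{\sum_{r=1}^{d-1}\tau^rD_r+\frac{\tau^{d-1}}k\Big\}\le C_d\frac{\tau^{d-1}}k\le C_d\frac{K^{d-1}}{k^d}\,.
\]

{\em Step 5: one page for $d\le2$.} For $d=1$ the second page is empty. For $d=2$ we use the factorization form of Grothendieck's theorem (Pisier, 2012). For a bilinear form bounded by one on the cube, it provides probability vectors $\omega,\omega'$ with
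\[
|F(v,w)|\le K_G\Big(\sum_j\omega_jv_j^2\Big)^{1/2}\Big(\sum_j\omega_j'w_j^2\Big)^{1/2}\,,
\]
where $K_G$ is an absolute constant. It follows that $\sum_jF(\be_j,x)^2/\omega_j\le K_G^2$, with $0/0=0$. Replace $\rho$ by $(\rho+\omega)/2$ and take $H_1=\emptyset$. The bounds (\ref{rho}) lose a factor of at most two. By (\ref{sketch}), each term with one error has second moment at most $2K_G^2/k$. The term with two errors is bounded as in Step 4. \hfill$\Box$

\subs{A.3 \ Proof of Theorem 2}
{\em Step 1: a single interview.} We claim that, uniformly in $x$ and $(\theta,\beta)\in\Theta^2$,
\begin{equation}
|E\hat h-\exp(\theta^\T z)|\le C/n\,,\qquad E\hat m=\beta^\T z\,,\qquad Var(\hat h)+Var(\hat m)\le C\varepsilon\,.
\label{moments}
\end{equation}
By Theorem 1 each run is unbiased with variance at most $C\varepsilon J$. This proves the claims for $\hat m$. Write $g=\theta^\T z$, $(J)_r=J!/(J-r)!$ and $\phi_r(g)=\sum_{s\le r}g^s/s!$. Expanding each $\hat g_l$ about $g$ gives
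\[
\hat h=\sum_S\frac{\phi_{J-|S|}(g)}{(J)_{|S|}}\prod_{l\in S}(\hat g_l-g)\,.
\]
So $E\hat h=\phi_J(g)$, which differs from $e^g$ by at most $e^MM^{J+1}/(J+1)!\le Ce^{-J}\le C/n$. The terms of the sum are orthogonal, and $(J)_r\ge(J/e)^r$. Hence
\[
Var(\hat h)\le e^{2M}\sum_{r=1}^J\frac{(C\varepsilon J)^r}{r!\,(J)_r}\le e^{2M}\{\exp(eC\varepsilon)-1\}\,,
\]
which proves (\ref{moments}). We also have $E\hat z=z$ and $E\|\hat z\|^2\le p^2$.

{\em Step 2: respondents not yet interviewed.} For $\mathcal R\subset\SA$, define $\Psi_{\mathcal R}$ as in (\ref{psi}), but with the average taken over $\mathcal R$. Let $\kappa(\mathcal R)=\sup_{\Theta^2}\|\nabla\Psi_{\mathcal R}-\nabla\Psi\|$. If $\mathcal R$ is a simple random subsample of size at least $n/2$, then
\begin{equation}
E\kappa(\mathcal R)^2\le Cp^2\log n/n\,.
\label{kappa}
\end{equation}
To see this, note that $\bar z_B$ cancels. Each of the $2p$ coordinates is then the sampling error of an average of functions that are bounded by $C$ and are $C\sqrt p$-Lipschitz in $(\theta,\beta)$. By Parseval's identity on the vertices of the cube, $\|\theta\|\le M$ on $\Theta$. So $\Theta^2$ has an $n^{-1/2}$-net of at most $(Cn)^p$ points. Hoeffding's (1963) inequality, which also holds for sampling without replacement, and a union bound over the net show that each coordinate has expected squared supremum at most $Cp\log n/n$. Summing over coordinates gives (\ref{kappa}). At every fitting step, the respondents not yet interviewed form such a subsample. So does $\mathcal S_1$.

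{\em Step 3: the fitted coefficients.} Write $\|v\|_G^2=v^\T Gv$ and
\[
\Delta=\frac{\delta^2}\lambda+\frac{p^2\log n}{\lambda\varepsilon n}\,.
\]
We use the averaging argument of Lacoste-Julien, Schmidt and Bach (2012), with an added bias term, to show that
\begin{equation}
E\|\hat\theta-\theta^\circ\|_G^2+E\|\hat\beta-\beta^\circ\|_G^2\le C\Delta\,.
\label{fit}
\end{equation}
Both recursions have the form $u_{t+1}=\Pi(u_t-\gamma_t\hat U_t)$. In the first, let $U(\theta)=-\nabla_\beta\Psi(\theta,\beta^\circ)$ and $u^\circ=\theta^\circ$. In the second, let $U(\beta)=-\nabla_\theta\Psi(\hat\theta,\beta)$ and $u^\circ=\beta^\circ$. In both cases, with $c=e^{-M}$,
\[
\{U(u)-U(u^\circ)\}^\T(u-u^\circ)\ge c\|u-u^\circ\|_G^2\,,\qquad u\in\Theta\,.
\]
Also $E\|\hat U_t\|^2\le Cp^2$, by Step 1 and the bound $\|\bar z_B\|\le\delta+C\sqrt p$. Let $\zeta_t=E(\hat U_t\mid\mbox{past})-U(u_t)+U(u^\circ)$, and suppose for the moment that
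\begin{equation}
E(\zeta_t^\T G^{-1}\zeta_t)\le C\Delta\,.
\label{bias}
\end{equation}
Put $X_t=E\|u_t-u^\circ\|^2$ and $Y_t=E\|u_t-u^\circ\|_G^2\ge\lambda X_t$. The projection is nonexpansive, and $2|\zeta^\T v|\le(c/2)\|v\|_G^2+(2/c)\zeta^\T G^{-1}\zeta$. Hence
\[
X_{t+1}\le X_t-\tfrac32c\gamma_tY_t+C\gamma_t\Delta+C\gamma_t^2p^2\,.
\]
Since $c\lambda\gamma_t=2/(t+1)$, multiplying by $t/\gamma_t$ gives
\[
\tfrac c2\,tY_t\le\tfrac{c\lambda}2\{t(t-1)X_t-t(t+1)X_{t+1}\}+Ct\Delta+Cp^2/\lambda\,.
\]
Sum over $t\le n_0$ and apply Jensen's inequality. The weighted average of the $u_t$ has mean squared $G$-error at most $C\{\Delta+p^2/(\lambda n_0)\}\le C\Delta$.

It remains to verify (\ref{bias}). Let $\mathcal R_t$ be the set not yet interviewed at the current step. Given the past, the next respondent is uniform on $\mathcal R_t$. In the first recursion, Step 1 therefore gives $\|\zeta_t\|\le\delta+\kappa(\mathcal R_t)+C\sqrt p/n$. With (\ref{kappa}) this proves (\ref{bias}), and hence the bound for $\hat\theta$.

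In the second recursion, $\zeta_t$ is a vector satisfying the same bound plus the additional term
\[
\nabla_\theta\Psi(\theta^\circ,\beta^\circ)-\nabla_\theta\Psi(\hat\theta,\beta^\circ)=\frac1n\sum_{i\in\SA}c_iz_i\,,\qquad|c_i|\le C|(\hat\theta-\theta^\circ)^\T z_i|\,.
\]
By the Cauchy--Schwarz inequality, the squared $G^{-1}$-norm of this term is at most $n^{-1}\sum c_i^2\le C\|\hat\theta-\theta^\circ\|_G^2$. So (\ref{bias}) holds again, and (\ref{fit}) follows.

{\em Step 4: the estimator.} Condition on the fitting stage. The summands of $\hat\mu$ are then independent. By (\ref{moments}) and the independence of $\hat h_i$ and $\hat m_i$,
\[
E|\hat\mu-\Psi_{\mathcal S_1}(\hat\theta,\hat\beta)|\le C\{(\varepsilon/n)^{1/2}+n^{-1}\}\,.
\]
Let $Z^2=\|\hat\theta-\theta^\circ\|_G^2+\|\hat\beta-\beta^\circ\|_G^2$. Each summand of $\Psi$ has bounded second derivatives in $(\theta^\T z_i,\beta^\T z_i)\in[-M,M]^2$, and $n_1\ge n/2$. Taylor's theorem gives
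\[
|\Psi_{\mathcal S_1}(\hat\theta,\hat\beta)-\Psi_{\mathcal S_1}(\theta^\circ,\beta^\circ)|\le\{\delta+\kappa(\mathcal S_1)\}\lambda^{-1/2}Z+CZ^2\,.
\]
By (\ref{kappa}) and (\ref{fit}), the right side has expectation at most $C\Delta$. Finally, the variance formula for simple random sampling gives
\[
E\{\Psi_{\mathcal S_1}(\theta^\circ,\beta^\circ)-\Psi(\theta^\circ,\beta^\circ)\}^2\le C(n_1^{-1}-n^{-1})\le C(\varepsilon/n+n^{-2})\,.
\]
Since $n^{-1}\le\Delta$, these three bounds prove the theorem. \hfill$\Box$

\subs{A.4 \ Proofs of Theorem 3 and Proposition 1}
Let $\beta^\circ=\beta^*$, and obtain $\theta^\circ$ from $\theta^*$ by adding $\log(f/f_0)$ to the intercept. Then $n^{-1}\{f+\exp(\theta^{\circ\T}z_i)\}=(N\pi_i^*)^{-1}$. Hence $\Psi(\theta^\circ,\beta^\circ)-\mu_y$ equals the sum of the two leading terms in (\ref{exp}). At this point the gradient has components
\[
\nabla_\beta\Psi=\bar z_B-\frac1N\sum_{i=1}^N\frac{R_iz_i}{\pi_i^*}\,,\qquad
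\nabla_\theta\Psi=\frac1N\sum_{i=1}^NR_i\Big(\frac1{\pi_i^*}-1\Big)(y_i-m_i^*)z_i\,.
\]
Since $E(R/\pi^{*2})\le C/f_0$, Conditions {\bf C3} and {\bf C4} give $\delta^2=O_p(p/\nu+p/n_B)$.

We have $n/\nu\to1$ in probability. Given $n$, the expected squared Frobenius distance between $G$ and $E(zz^\T\mid R=1)$ is at most $p^2/n$. So the hypotheses of Theorem 2 hold with probability tending to one. By {\bf C5} and $p=O(K^d)$,
\[
\Delta=O_p\big(p/n_B+p^2\log^2\nu/\nu\big)=o_p(\nu^{-1/2}+n_B^{-1/2})\,.
\]
Applying Theorem 2 conditionally on the two samples, and then Markov's inequality, proves (\ref{exp}).

Suppose that the propensity model is correct, so that $P(R=1\mid x)=f_0/(f_0+e^g)$ for some $g$ linear in $z$. Then $g$ also solves the first equation in {\bf C3}. Consequently $E\{R(e^g-e^{g^*})(g-g^*)\}=0$, and {\bf C2} gives $g=g^*$. Suppose instead that the outcome model is correct. By {\bf C1} the true coefficient solves the second equation in {\bf C3}, whose solution is unique by {\bf C2}. So $m^*=E(y\mid x)$. In either case {\bf C1} gives $E\{(R/\pi^*-1)(y-m^*)\}=0$. The first leading term thus has mean zero and variance at most $C/\nu$. By {\bf C4}, the second has mean zero and variance at most $C/n_B$. This proves Theorem 3.

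For Proposition 1, (\ref{fit}) and {\bf C5} give
\[
\max_{i\le N}|\hat\beta^\T z_i-m_i^*|\le(p/\lambda)^{1/2}\|\hat\beta-\beta^*\|_G=O_p\{(p\Delta)^{1/2}\}=o_p(1)\,.
\]
The same bound holds for $(\hat\theta-\theta^\circ)^\T z_i$. In $nv_1$, replace $\hat h_i$ and $\hat m_i$ by $\exp(\hat\theta^\T z_i)$ and $\hat\beta^\T z_i$. By (\ref{moments}), the independence of $\hat h_i$ and $\hat m_i$, and the Cauchy--Schwarz inequality, the expected absolute change is at most $C(\varepsilon^{1/2}+n^{-1})$. Replacing $(\hat\theta,\hat\beta)$ by $(\theta^\circ,\beta^\circ)$, and then averaging over $\SA$ instead of $\mathcal S_1$, makes a further change of $o_p(1)$. Chebyshev's inequality for the resulting average of bounded terms gives
\[
v_1=W+o_p(\nu^{-1})\,,\qquad W=N^{-1}E\{R(1-\pi^*)(y-m^*)^2/\pi^{*2}\}\,.
\]
Under either model,
\[
V_1=N^{-1}E\{(R/\pi^*-1)^2(y-m^*)^2\}=W+N^{-1}E\{(1-R/\pi^*)(y-m^*)^2\}\,.
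\]
The last term is zero in case (a). The intercept equation in {\bf C3} gives $E(R/\pi^*)=1$. So the term is also zero in case (b) with constant variance, and it is always $O(N^{-1})$. The latter is $o(\nu^{-1})$ when $\nu/N\to0$. \hfill$\Box$

\subs{A.5 \ Proof of Theorem 4}
{\em Step 1: reduction to one interview.} Let $P_0$ be a distribution on $\{-1,1\}^K$ with $E_0(zz^\T)\succeq I/2$. Let $g$ be linear in $z$, with $|g|\le1$, $E_0g=0$ and $E_0g^2=\sigma^2$. A multilinear polynomial attains its extremes at vertices, so $|g|\le1$ on the whole cube. For a deterministic rule for questioning one respondent, write $\bar g=E_0(g\mid\mbox{answers})$. Suppose that $E_0\bar g^2\le\mathcal I$ for every permitted rule, where $\nu\mathcal I\ge1/16$. We show that, for one of two superpopulations and an absolute constant $c>0$,
\begin{equation}
P\big\{|\tilde\mu-\mu_y|^2\ge c\,\sigma^4/(\nu\mathcal I)\big\}\ge1/3\,.
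\label{lecam}
\end{equation}

Take $f_0=\nu/N\le1/2$ and $w=f_0+(1-f_0)e^g/E_0e^g$. Let $x$ have density $w$ with respect to $P_0$, and let $P(R=1\mid x)=f_0/w$. This propensity is logistic, and the law of $x$ given $R=1$ is $P_0$. Let $y\in\{-1,1\}$ be independent of $R$ given $x$, with
\[
E(y\mid x)=\pm s\,g(x)\,,\qquad s=(64\nu\mathcal I)^{-1/2}\le1/2\,.
\]
The two signs define the two superpopulations. Both working models are correct, and $|g^*|\le2+\log2<3$. So {\bf C1}--{\bf C4} hold with the stated constants. The superpopulation means are $\pm\mu$, where
\[
\mu=sE_0(wg)=s(1-f_0)\frac{E_0\{g(e^g-1)\}}{E_0e^g}\ge\frac{s\sigma^2}{2e^2}\,.
\]

Reveal to the analyst all $R_i$, the labels in $\SB$, the items of all nonparticipants, the responses of all participants and the external randomization. This information has the same law under both signs, because $E_0g=0$. Given it, the participants' $x_i$ are independent with densities $1\pm sy_ig$ relative to $P_0$. Modify the experiment so that, if the two samples overlap, it stops and reports zero. This event has probability at most $\nu n_B/N$.

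A record of questions and answers restricts each $x_i$ to a subcube. Its likelihood ratio is therefore $\prod_{i\in\SA}(1+sy_i\bar g_i)/(1-sy_i\bar g_i)$. Given also the complete data of the other respondents, the questioning of respondent $i$ follows a deterministic permitted rule. The Kullback--Leibler divergence is at most the chi-squared divergence. So, under the plus sign, the logarithm of the $i$th factor has conditional expectation at most
\[
E_0\frac{(2s\bar g_i)^2}{1-sy_i\bar g_i}\le8s^2\mathcal I\,.
\]
The total divergence is at most $8\nu s^2\mathcal I=1/8$. By Pinsker's inequality the total variation distance is at most $1/4$. Under one of the two superpopulations, the test based on the sign of the estimate thus errs with probability at least $3/8$, and then the estimate is at distance at least $\mu$ from $E(y)$. Also $P\{|\mu_y-E(y)|>\mu/2\}\le4/(N\mu^2)$. For large $N$, this probability and the probability of overlap sum to at most $1/24$. This proves (\ref{lecam}).

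{\em Step 2: part (i).} Let $P_0$ be uniform, so that $E_0(zz^\T)=I$. Put
\[
g(x)=\Big\{4K\binom Kd\Big\}^{-1/2}\sum_{|T|=d}A_Tx_T\,,\qquad A_T\in\{-1,1\}\,.
\]
For independent random signs $A_T$, Hoeffding's inequality bounds the probability that $\max_x|g(x)|>1$ by $2^{K+1}e^{-2K}<1$. Fix signs for which $|g|\le1$. Then $\sigma^2=1/(4K)$.

By Jensen's inequality we may assume that the rule asks exactly $\ell$ distinct items $j_1,\dots,j_\ell$. The successive answers $x_{j_t}$ are independent random signs. Let $S_t=\{j_1,\dots,j_t\}$. For a fixed set $U$ of at most $d$ items, define
\[
Q_U(t)=\sum_{T\subset S_t\setminus U,\ |T|=d-|U|}A_{T\cup U}\,x_T\,.
\]
If $|U|=d$, this equals $\pm1$. Otherwise it is a martingale that starts at zero. Its increment at time $t$ is $x_{j_t}Q_{U\cup\{j_t\}}(t-1)$ if $j_t\notin U$, and zero otherwise.

Let $q=2\log K\ge2$, and let $B_r$ be the maximum of the $L^q$ norms $\|Q_U(t)\|_q$ over $|U|=d-r$ and $t\le\ell$. Then $B_0=1$. There are at most $K$ possible values of $j_t$. So for $|U|=d-r$, each increment has $L^q$ norm at most $K^{1/q}B_{r-1}=\sqrt e\,B_{r-1}$. Martingale differences $X_t$ satisfy $\|\sum X_t\|_q^2\le(q-1)\sum\|X_t\|_q^2$ for $q\ge2$ (Rio, 2009). Hence $B_r^2\le eq\ell B_{r-1}^2$. At the last level we use orthogonality of the increments instead, and get
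\[
E_0Q_\emptyset(\ell)^2\le e\ell B_{d-1}^2\le e\ell(eq\ell)^{d-1}\,.
\]
The unasked items remain independent and uniform, so $\bar g=\{4K\binom Kd\}^{-1/2}Q_\emptyset(\ell)$. We may therefore take $\mathcal I=C_d\ell^d(\log K)^{d-1}/K^{d+1}$ with $C_d\ge1$. Then $\nu\mathcal I\ge1$, and (\ref{lecam}) gives (i).

{\em Step 3: part (ii).} We use an address written in the Hadamard code, a standard device in query complexity that goes back to Bernstein and Vazirani (1997). Let $L$ be the power of two with $2L\le K<4L$. Let $h_1,\dots,h_L\in\{-1,1\}^L$ be mutually orthogonal. Denote the first $2L$ items by $(u,v)$, with $u,v\in\{-1,1\}^L$, and put
\[
g=\sum_{j=1}^Lv_j\,(h_j^\T u/L)^2\,.
\]
By Parseval's identity $\sum_j(h_j^\T u/L)^2=1$, so $|g|\le1$. Replacing each $u_l^2$ by one makes $g$ multilinear of degree at most three.

Let $P_0$ be the equal mixture of two distributions. The first is uniform. In the second, $u=h_I$ for a uniformly drawn index $I$, and all other items are independent random signs. The first component ensures that $E_0(zz^\T)$ has all eigenvalues at least $1/2$. In the second component $g=v_I$, so $\sigma^2\ge1/2$. In both components $g$ has mean zero.

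A deterministic one-page rule asks a fixed set of at most $\ell$ items. Revealing the component, and the index $I$ in the second component, can only increase $E_0\bar g^2$. In the first component the second moment of $g$ is $\sum_jE(h_j^\T u/L)^4\le3/L$. In the second, the conditional mean of $g$ is zero unless $v_I$ is asked, which has probability at most $\ell/L$. We may therefore take $\mathcal I=(\ell+3)/L\le16\ell/K$. Again $\nu\mathcal I\ge1$, and (\ref{lecam}) gives (ii). \hfill$\Box$

\bigskip
\no{\bf REFERENCES}
\medskip

\begingroup\parindent0pt\parskip3pt\everypar{\hangindent1em}

Aaronson, S., and Ambainis, A. (2018), ``Forrelation: A Problem That Optimally Separates Quantum from Classical Computing,'' {\em SIAM Journal on Computing}, 47, 982--1038.

Aaronson, S., Ambainis, A., Bogdanov, A., Dinesh, K., and Cheung, T.M. (2021), ``On Quantum Versus Classical Query Complexity,'' {\em Electronic Colloquium on Computational Complexity}, TR21-115.

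Bansal, N., and Sinha, M. (2021), ``$k$-Forrelation Optimally Separates Quantum and Classical Query Complexity,'' {\em Proceedings of the 53rd ACM Symposium on Theory of Computing}.

Ben-Michael, E., Feller, A., and Hartman, E. (2024), ``Multilevel Calibration Weighting for Survey Data,'' {\em Political Analysis}, 32, 65--83.

Bernstein, E., and Vazirani, U. (1997), ``Quantum Complexity Theory,'' {\em SIAM Journal on Computing}, 26, 1411--1473.

Bohnenblust, H.F., and Hille, E. (1931), ``On the Absolute Convergence of Dirichlet Series,'' {\em Annals of Mathematics}, 32, 600--622.

Bravyi, S., Gosset, D., Grier, D., and Schaeffer, L. (2021), ``Classical Algorithms for Forrelation,'' arXiv:2102.06963.

Cesa-Bianchi, N., Shalev-Shwartz, S., and Shamir, O. (2011), ``Efficient Learning with Partially Observed Attributes,'' {\em Journal of Machine Learning Research}, 12, 2857--2878.

Chen, Y., Li, P., and Wu, C. (2020), ``Doubly Robust Inference with Nonprobability Survey Samples,'' {\em Journal of the American Statistical Association}, 115, 2011--2021. Section numbers refer to the 2018 arXiv version.

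Chipperfield, J.O., and Steel, D.G. (2009), ``Design and Estimation for Split Questionnaire Surveys,'' {\em Journal of Official Statistics}, 25, 227--244.

Gonzalez, J.M., and Eltinge, J.L. (2008), ``Adaptive Matrix Sampling for the Consumer Expenditure Quarterly Interview Survey,'' {\em Proceedings of the Survey Research Methods Section}, American Statistical Association.

Hazan, E., and Koren, T. (2012), ``Linear Regression with Limited Observation,'' {\em Proceedings of the 29th International Conference on Machine Learning}.

Hoeffding, W. (1963), ``Probability Inequalities for Sums of Bounded Random Variables,'' {\em Journal of the American Statistical Association}, 58, 13--30.

Kim, J.K., and Haziza, D. (2014), ``Doubly Robust Inference with Missing Data in Survey Sampling,'' {\em Statistica Sinica}, 24, 375--394.

Lacoste-Julien, S., Schmidt, M., and Bach, F. (2012), ``A Simpler Approach to Obtaining an $O(1/t)$ Convergence Rate for the Projected Stochastic Subgradient Method,'' arXiv:1212.2002.

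Pisier, G. (2012), ``Grothendieck's Theorem, Past and Present,'' {\em Bulletin of the American Mathematical Society}, 49, 237--323.

Raghunathan, T.E., and Grizzle, J.E. (1995), ``A Split Questionnaire Survey Design,'' {\em Journal of the American Statistical Association}, 90, 54--63.

Rio, E. (2009), ``Moment Inequalities for Sums of Dependent Random Variables under Projective Conditions,'' {\em Journal of Theoretical Probability}, 22, 146--163.

Sherstov, A.A., Storozhenko, A.A., and Wu, P. (2023), ``An Optimal Separation of Randomized and Quantum Query Complexity,'' {\em SIAM Journal on Computing}, 52, 525--567.

\endgroup
\end{document}
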